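# A Short Proof of Approximation in $C(\bar{\mathbf R}^n)$ by Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Chen, Chen and Liu that networks with one hidden layer and any bounded sigmoidal activation approximate every function in $C(\bar{\mathbf R}^n)$, uniformly on the whole space. Their reduction from $n$ variables to one, valid for an arbitrary activation, is derived from a telescoping sum for $1/(t+i)$ and the Weierstrass approximation theorem. No integral transform, duality argument or induction on the dimension is needed. The corresponding reduction in $L^p$ follows as well.

## 1 Introduction

This note simplifies the proof of the main result of Chen, Chen and Liu [1]. That result has two parts, restated below as Theorems 1 and 2: a bounded sigmoid approximates uniformly on the line, and any activation that approximates on the line also does so on $\mathbf R^n$. Ito [2], [3] had treated monotone sigmoids. The first part is a staircase argument, which we only shorten. The difficulty lies in the second part, where a function that decays in every direction must be built from functions that are constant along hyperplanes.

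In [1], the target is replaced by a Schwartz function, written as an integral over the sphere by Radon inversion, and discretized. The last step is delicate, because $x\cdot\omega$ varies arbitrarily fast with the direction $\omega$ when $|x|$ is large. Here we work with finite sums throughout, and the error bound does not involve $x$.

Van Nuland [4] gave another proof, which needs only that one nonzero continuous function vanishing at $\pm\infty$ be approximable on the line. It uses asymptotics of rotational averages, the Hahn–Banach and Riesz theorems, a theorem of Hornik, and induction on $n$. He then deduced that, for continuous activations vanishing at infinity, the uniform limits of networks form an algebra. We prove the algebra property first, for one convenient function, and deduce density from it.

The closest earlier argument is that of Buchholz and van Nuland [5, Section 3]. They identify the essential step as the approximation of a product of two resolvents, such as $(u+i)^{-1}(v+i)^{-1}$, by sums of single resolvents. They obtain it from weak convergence in $C_0(\mathbf R^2)$, Fourier transforms and two applications of Mazur's lemma. Our contribution is Lemma 1, an explicit formula for this step that is verified in a few lines.

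The only approximation result we quote is the following [6, Theorem 7.33].

**Theorem A (Weierstrass).** *Every continuous complex function on a compact subset of $\mathbf C^n$ is a uniform limit of polynomials in $z_1,\bar z_1,\dots,z_n,\bar z_n$.*

We use the terminology of [1].

**Definition 1.** A function $\sigma:\mathbf R\to\mathbf R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Continuity, monotonicity and measurability are not assumed.

**Definition 2.** The space $C(\bar{\mathbf R}^n)$ consists of the continuous $f:\mathbf R^n\to\mathbf R$ that have a finite limit $f(\infty)$ as $|x|\to\infty$.

**Definition 3.** For $g:\mathbf R\to\mathbf R$, a *$g$-network* on $\mathbf R^n$ is a finite sum
$$\sum_j c_j\,g(y_j\cdot x+\theta_j),\qquad c_j,\theta_j\in\mathbf R,\quad y_j\in\mathbf R^n .$$
The $g$-networks are *dense in* $C(\bar{\mathbf R}^n)$ if every function in that space is a limit of $g$-networks, uniformly on $\mathbf R^n$. The networks themselves need not belong to the space.

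## 2 Main Results

**Theorem 1** ([1, Theorem 1]). *Let $\sigma$ be bounded and sigmoidal. Every continuous $f:\mathbf R\to\mathbf R$ with finite limits at $-\infty$ and $+\infty$, equal or not, is a uniform limit of $\sigma$-networks on $\mathbf R$.*

**Proof of Theorem 1.**

Let $H$ be the indicator function of $[0,\infty)$, and let $\rho(x)=\min(1,\max(0,x))$. The staircase $\frac1N\sum_{k=1}^N H(Nx-k)$ is everywhere within $1/N$ of $\rho$.

Put $S=\sup|\sigma-H|<\infty$. Given $\delta>0$, choose $W>0$ with $|\sigma-H|\le\delta$ outside $[-W,W]$. For any $x$, at most $2W+1$ of the numbers $Nx-k$ lie in $[-W,W]$, so
$$\Big|\rho(x)-\frac1N\sum_{k=1}^N\sigma(Nx-k)\Big|\le\frac1N+\delta+\frac{(2W+1)S}{N}.$$
Hence $\rho$ is a uniform limit of $\sigma$-networks. So is every linear combination of functions $\rho(ax+b)$, including the constant $1=\rho(x)+\rho(1-x)$.

Given $\epsilon>0$, choose $t_0<\dots<t_m$ so that $f$ oscillates by at most $\epsilon$ on $(-\infty,t_0]$, on each $[t_{j-1},t_j]$ and on $[t_m,\infty)$. The polygonal interpolant
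$$f(t_0)+\sum_{j=1}^m\big[f(t_j)-f(t_{j-1})\big]\,\rho\Big(\frac{x-t_{j-1}}{t_j-t_{j-1}}\Big)$$
is such a linear combination, and it is everywhere within $\epsilon$ of $f$. $\square$

**Theorem 2** ([1, Theorem 2]). *Let $g:\mathbf R\to\mathbf R$ be any function. If the $g$-networks on $\mathbf R$ are dense in $C(\bar{\mathbf R}^1)$, then for every $n$ the $g$-networks on $\mathbf R^n$ are dense in $C(\bar{\mathbf R}^n)$.*

**Proof of Theorem 2.**

We use two lemmas about the function
$$r(t)=\frac1{t+i},\qquad t\in\mathbf R .$$
It satisfies $|r(t)|\le1$, $|r'(t)|=1/(1+t^2)$, and
$$r(a)-r(b)=(b-a)\,r(a)\,r(b). \tag{1}$$

**Lemma 1.** *Let $u,v\in\mathbf R$, let $N$ be a positive integer, and put $w_k=u+\frac kN(v-u)$ for $0\le k\le N$. Then*
$$\Big|\,r(u)r(v)-\sum_{k=1}^N\big[r(w_k)-r(w_k+\tfrac1N)\big]\Big|\le\frac{\pi+1}{N}. \tag{2}$$

**Proof.** Apply (1) to each difference in $r(u)-r(v)=\sum_{k=1}^N[r(w_{k-1})-r(w_k)]$ and cancel $v-u$. This gives
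$$r(u)r(v)=\frac1N\sum_{k=1}^N r(w_k)\,r(w_{k-1}), \tag{3}$$
which is also true when $u=v$. Again by (1), the sum in (2) equals $\frac1N\sum_{k=1}^N r(w_k)\,r(w_k+\frac1N)$. Since $|r|\le1$ and $|r'|\le1$, the left side of (2) is at most
$$\frac1N\sum_{k=1}^N\big|r(w_{k-1})-r(w_k+\tfrac1N)\big|\le\frac1N\Big(1+\sum_{k=1}^N\big|r(w_{k-1})-r(w_k)\big|\Big).$$
The sequence $w_k$ is monotone, so the last sum is at most $\int_{\mathbf R}|r'(t)|\,dt=\pi$. $\square$

**Lemma 2.** *Let $\mathcal A$ be the closure, in the supremum norm on $\mathbf R^n$, of the complex linear span of the functions $r(y\cdot x+\theta)$ with $y\in\mathbf R^n$ and $\theta\in\mathbf R$. Then $C(\bar{\mathbf R}^n)\subset\mathcal A$.*

**Proof.** If $u$ and $v$ are real affine functions of $x$, so are $w_k$ and $w_k+\frac1N$. Lemma 1 therefore shows that $r(u)r(v)\in\mathcal A$. By bilinearity and continuity of multiplication of bounded functions, $\mathcal A$ is an algebra. It contains $1=i\,r(0)$, each $r(x_j)$, and each $\overline{r(x_j)}=-r(-x_j)$, and hence all polynomials in these functions.

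The set $\Gamma=r(\mathbf R)\cup\{0\}$ is compact, because $r(t)\to0$ as $|t|\to\infty$. Given $f\in C(\bar{\mathbf R}^n)$, define $F$ on $\Gamma^n$ by
$$F(z)=\begin{cases} f(z_1^{-1}-i,\dots,z_n^{-1}-i) & \text{if every } z_j\ne0,\\ f(\infty) & \text{otherwise.}\end{cases}$$
Since $|z_j^{-1}-i|\to\infty$ as $z_j\to0$, the function $F$ is continuous. Moreover $f(x)=F(r(x_1),\dots,r(x_n))$. By Theorem A, $f$ is a uniform limit of polynomials in the $r(x_j)$ and $\overline{r(x_j)}$, so $f\in\mathcal A$. $\square$

Now let $f\in C(\bar{\mathbf R}^n)$ and $\epsilon>0$. By Lemma 2, some sum $\sum_{j=1}^m c_j\,r(y_j\cdot x+\theta_j)$ is uniformly within $\epsilon/2$ of $f$. Taking real parts, with $h_j=\operatorname{Re}(c_jr)$, gives
$$\Big|f(x)-\sum_{j=1}^m h_j(y_j\cdot x+\theta_j)\Big|\le\frac\epsilon2\qquad(x\in\mathbf R^n). \tag{4}$$
Each $h_j$ belongs to $C(\bar{\mathbf R}^1)$, so there is a $g$-network $G_j$ with $|h_j-G_j|<\epsilon/(2m)$ on $\mathbf R$. Then $\sum_jG_j(y_j\cdot x+\theta_j)$ is a $g$-network on $\mathbf R^n$ that differs from $f$ by less than $\epsilon$ everywhere. This proves Theorem 2. $\square$

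**Remark.** Identity (3) is a discrete form of Feynman's formula $1/(ab)=\int_0^1((1-t)a+tb)^{-2}\,dt$ [7]. The estimate after it is the classical bound for the error of a Riemann sum by total variation. The plan of treating first a special function whose networks form an algebra, and then approximating that function on the line, goes back to Hornik, Stinchcombe and White [8]. They used the cosine on compact sets. The cosine has no limit at infinity, and Lemma 1 allows $r$ to take its place on the whole space.

Theorems 1 and 2 together give the main conclusion of [1].

**Corollary 1** ([1, Corollary 2]). *For every bounded sigmoidal $\sigma$ and every $n$, the $\sigma$-networks are dense in $C(\bar{\mathbf R}^n)$.*

Estimate (4) also yields the reduction in $L^p$, for which [1] uses a separate argument with Bochner–Riesz means.

**Theorem 3** ([1, Theorem 3]). *Let $1<p<\infty$ and $g\in L^p_{\rm loc}(\mathbf R)$. If the $g$-networks on $\mathbf R$ are dense in every $L^p[a,b]$, then the $g$-networks on $\mathbf R^n$ are dense in $L^p(K)$ for every compact $K\subset\mathbf R^n$.*

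**Proof of Theorem 3.**

Restrictions of compactly supported continuous functions are dense in $L^p(K)$, and $K$ has finite measure. By (4), which does not involve $g$, it suffices to approximate each term $h_j(y_j\cdot x+\theta_j)$ in $L^p(K)$. Such a term can be written as $h(y\cdot x)$ with $h$ continuous and $|y|=1$, where $h$ is constant if $y_j=0$.

Choose $M>0$ with $K\subset\{|x|\le M\}$. For any $g$-network $G$ on $\mathbf R$, a rotation and Fubini's theorem give
$$\int_K|h(y\cdot x)-G(y\cdot x)|^p\,dx\le(2M)^{n-1}\int_{-M}^M|h(t)-G(t)|^p\,dt .$$
By hypothesis, the right side can be made arbitrarily small. $\square$

## 3 Conclusion

The passage from the line to the whole of $\mathbf R^n$ rests on inequality (2), which concerns only two real numbers. The table compares the tools used for this passage. The entry for [5] refers to its treatment of commuting resolvents.

| Paper | Source of the finite sums | Other tools |
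|---|---|---|
| [1] | Discretized integral over the sphere | Radon inversion, smoothing to Schwartz functions |
| [4] | Riemann sums over rotations, estimated separately inside and outside a disc | Decay asymptotics, Hahn–Banach, Riesz representation, Hornik's theorem, Stone–Weierstrass, induction on $n$ |
| [5] | Convex combinations of Riemann sums, supplied by Mazur's lemma | The dual of $C_0(\mathbf R^2)$, Fourier transforms of Schwartz functions |
| This note | One telescoping sum, with error at most $(\pi+1)/N$ | Weierstrass approximation |
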